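# Near-Completeness of Quadratic Bisimulation Functions for Switched Linear Systems with Martingale Disturbances: An Iterated-Logarithm Gap in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove converse theorems for the quadratic stochastic bisimulation functions used in controller synthesis with *metric temporal logic* (MTL) specifications. We consider switched linear systems with $n\ge2$ states and any finite family of switching schedules. The disturbance is an arbitrary martingale with a given bound on its second moment, and the switching may react to it. Suppose that some robustness margin transfers MTL specifications from the nominal system to the stochastic system with risk $\epsilon\le1/2$. We show that a quadratic function, whose matrix depends only on the past switching, certifies that margin up to the factor $n^{O(n)}(\ln\ln N)^{(n-2)/2}$. Here $N$ is the horizon measured on the fastest time scale, plus a logarithmic conditioning term. The factor is independent of the numbers of modes, schedules and switches. A three-state example shows that the order $\sqrt{\ln\ln N}$ is attained at every fixed risk. For nondegenerate noise and spanning predicates we also give a horizon-free bound, which yields a necessary and sufficient condition for a uniformly well-conditioned quadratic bisimulation function to exist.

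## I. Introduction

Power networks and other cyber-physical systems are driven by noise and change their dynamics when discrete events occur. Xu and Zhang [1] proposed to control such *switched stochastic systems* in two steps. A quadratic *stochastic bisimulation function* first bounds the deviation from the noise-free trajectory. The input is then designed so that the noise-free trajectory satisfies an MTL formula with that bound as a margin.

The value of this approach depends on how much larger the certified margin is than the margin that is really needed. Deterministic theory suggests that the loss could be severe, since a stable switched system need not have a common quadratic Lyapunov function [2]. Moreover, events such as relay operations can be correlated with the noise, and a certificate cannot anticipate them.

We show that the loss grows extremely slowly once the quadratic form may depend on the past switching. The comparison is with the best margin that is valid for all martingale disturbances with a given second moment and all adapted switching within a given finite family of schedules.

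1. For a linear system with $n\ge2$ states, the loss is at most $n^{O(n)}(\ln\ln N)^{(n-2)/2}$, with $N$ as in (3) below (Theorem 1(a)). No stability, dwell-time or controllability assumption is needed. For $n=2$ the loss is bounded by an absolute constant.
2. For $n=3$ the loss can be unbounded, and its worst-case order at a fixed risk is exactly $\sqrt{\ln\ln N}$ (Theorem 2).
3. For nondegenerate noise and spanning predicates, a horizon-free deviation bound holds if and only if there is a uniformly well-conditioned quadratic bisimulation function (Corollary 1).

The dependence on $n$ is large, and the proofs do not give an efficient algorithm. The disturbance class contains Brownian motion, but we do not claim near-optimality for Brownian motion alone.

## II. Related Works

Stochastic bisimulation functions were developed by Julius and Pappas [3] from the supermartingale bounds of Kushner [4]. They are combined with the robust semantics of MTL [5] in [1]. Recent work erodes predicates by probabilistic tubes for nonlinear diffusions [6]. These results give sufficient conditions. Complete certificates for almost-sure temporal properties of diffusions are given in [7], using general functions.

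For deterministic switched systems in discrete time, quadratic functions with memory characterize uniform exponential stability [8]. For a single mode, Feron showed that a quadratic bound can exceed the peak of the impulse response by a factor approaching $2n-1$; see [9] for the example and [10] for recent work on quadratic bounds for transient peaks.

The closest result for unknown switching is the streaming algorithm of Makarychev, Manoj and Ovsiankin [11]. It maintains increasing ellipsoids around a growing symmetric convex hull. Applied to the noise directions transported back to time zero, it gives a loss $O(\sqrt{nN})$ in our setting. We replace $\sqrt N$ by a power of $\ln\ln N$, at the price of a worse dependence on $n$. This requires the stochastic hypothesis (Remark 1).

Our proof first turns a martingale inequality into a strongly convex function. That step follows Burkholder's value-function method and the renorming argument of Pisier [12]; see also [13]. We combine such functions by entropy regularization, as in prediction with expert advice [14]. The main new step converts these non-quadratic functions into quadratic ones without looking ahead.

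## III. Preliminaries

### A. Switched Stochastic Control Systems

Let $\mathcal Q$ be a finite set of modes, with matrices $A_q$, $B_q$ and $\Sigma_q$. A *schedule* is a right-continuous map $\sigma:[0,T]\to\mathcal Q$ with finitely many switches, all in $(0,T)$. We fix a finite family $\mathcal S$ of schedules. The system and its nominal version are

$$
dx=(A_{\sigma(t)}x+B_{\sigma(t)}u)\,dt+\Sigma_{\sigma(t^-)}\,dw,\qquad
dx^*=(A_{\sigma(t)}x^*+B_{\sigma(t)}u)\,dt .
$$

They share the initial state in $\mathbb R^n$, the schedule and the input. The input $u(t)$ may depend on $\sigma|_{[0,t]}$. A fixed linear feedback can be absorbed into $A_q$.

**Definition 1 (Environment).** An *environment of energy $\nu$* consists of a right-continuous martingale $w$ with $w(0)=0$ and $\mathbb E|w(T)|^2\le\nu$, and a random schedule $\sigma\in\mathcal S$ adapted to the same filtration.

Here $|\cdot|$ is the Euclidean norm. An $m$-dimensional Brownian motion has energy $mT$. Jumps are allowed.

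Let $\dot\Phi_\sigma=A_{\sigma(t)}\Phi_\sigma$ with $\Phi_\sigma(0)=I$, and put $\hat\Sigma_\sigma(t)=\Phi_\sigma(t)^{-1}\Sigma_{\sigma(t)}$. The deviation $e=x-x^*$ does not depend on the input:

$$
e(t)=\Phi_\sigma(t)\hat e(t),\qquad \hat e(t)=\int_0^t\hat\Sigma_\sigma(s^-)\,dw(s). \tag{1}
$$

### B. Metric Temporal Logic (MTL)

Fix a finite set $\mathcal A\subset\mathbb R^n$. The atomic predicates are $a^Tx+c^Tu<b$ with $a\in\pm\mathcal A$. Rescaling the vectors in $\mathcal A$ assigns different margins to different predicates. Formulas are built with Boolean connectives and the bounded until operator, and have horizon at most $T$.

The robustness of a predicate is $b-a^Tx-c^Tu$. It extends to formulas through negations, infima and suprema, and positive robustness implies satisfaction [5].

**Definition 2 (Valid Margin).** A number $r>0$ is a *valid margin* for $(\nu,\epsilon)$ if, in every environment of energy $\nu$,

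$$
\mathbb P\Big\{\sup_{t\le T}\max_{a\in\mathcal A}|a^Te(t)|>r\Big\}\le\epsilon .
$$

**Proposition 1.** A margin $r$ is valid if and only if the following holds for every formula $\varphi$, initial state and input. If the nominal robustness of $\varphi$ exceeds $r$ for all $\sigma\in\mathcal S$, then $\varphi$ holds with probability at least $1-\epsilon$ in every environment of energy $\nu$.

*Proof.* By induction on $\varphi$, the robustness values of $x$ and $x^*$ differ by at most $\sup_t\max_a|a^Te(t)|$. This proves one direction. For the other, take zero initial state, zero input and $\varphi=\Box_{[0,T]}\bigwedge_{a\in\pm\mathcal A}(a^Tx<r')$, and let $r'\downarrow r$. ∎

Thus any method that supplies a formula-independent robustness threshold for this disturbance class supplies a valid margin.

## IV. Causal Quadratic Bisimulation Function

**Definition 3.** A *causal quadratic bisimulation function with gain $\alpha$* is a function

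$$\phi_\sigma(x,\tilde x,t)=(x-\tilde x)^TM_\sigma(t)(x-\tilde x),$$

where $M_\sigma(t)\succ0$ is right-continuous in $t$ and, for all $\sigma\in\mathcal S$:

- **(C1)** $M_\sigma(t)$ depends only on $\sigma|_{[0,t]}$;
- **(C2)** $\hat M_\sigma(t)=\Phi_\sigma(t)^TM_\sigma(t)\Phi_\sigma(t)$ is nonincreasing in $t$;
- **(C3)** $\Sigma_{\sigma(t)}^TM_\sigma(t)\Sigma_{\sigma(t)}\preceq I$;
- **(C4)** $aa^T\preceq\alpha^2M_\sigma(t)$ for all $a\in\mathcal A$.

Where $M$ is differentiable, (C2) reads $\dot M+A_q^TM+MA_q\preceq0$. The choice $M(t)=e^{\mu_qt}M_q$ gives the matrix inequality of [1]. The factor $e^{\mu_qt}$ also multiplies the Itô term, and deviations carry over from one mode to the next. Conditions (C2) and (C3) account for both effects, and we prove soundness directly.

**Proposition 2.** If there is a causal quadratic bisimulation function with gain $\alpha$, then $\alpha\sqrt{\nu/\epsilon}$ is a valid margin for every $(\nu,\epsilon)$.

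*Proof.* Put $\phi=e^TMe=\hat e^T\hat M\hat e$. The process $\hat M$ is adapted and has finite variation. Integration by parts gives

$$
d\phi=\hat e^T(d\hat M)\hat e+2\hat e_-^T\hat M_-\hat\Sigma_-\,dw+\operatorname{tr}\big(\hat\Sigma_-^T\hat M_-\hat\Sigma_-\,d[w]\big),
$$

where the subscript denotes a left limit. The first term is nonpositive, the second is a local martingale, and the third is at most $\operatorname{tr}d[w]$. By localization and Fatou's lemma, $\mathbb E\phi(\tau)\le\nu$ for every stopping time $\tau\le T$. Hence $\mathbb P\{\sup_t\phi>\nu/\epsilon\}\le\epsilon$. Finally, $|a^Te|^2\le\alpha^2\phi$ by (C4). ∎

We say that the function *certifies* the margin $\alpha\sqrt{\nu/\epsilon}$.

## V. Near-Completeness of Stochastic Controller Synthesis

Conditions (C1)–(C4) are linear matrix constraints in $Q=M^{-1}$ and $\alpha^2$. In particular, (C3) and (C4) become

$$
\Sigma_{\sigma(t)}\Sigma_{\sigma(t)}^T\preceq Q_\sigma(t),\qquad a^TQ_\sigma(t)a\le\alpha^2 . \tag{2}
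$$

Minimizing the gain is therefore a convex problem. The next theorem compares its value with the best valid margin. Put

$$\Lambda=\max_q\|A_q\|,\qquad \bar\Sigma=\max_q\|\Sigma_q\|,\qquad \bar a=\max_{a\in\mathcal A}|a|,$$

and assume $\bar a\bar\Sigma>0$.

**Theorem 1.** For each $n\ge2$ there is a constant $c_n=n^{O(n)}$ with the following property. Let $\nu>0$ and $0<\epsilon\le1/2$, and let $r$ be a valid margin for $(\nu,\epsilon)$. Define

$$
\gamma=r\sqrt{2\epsilon/\nu},\qquad N=16+2\Lambda T+\max\{0,\ln(\bar a\bar\Sigma/\gamma)\}. \tag{3}
$$

**(a)** Some causal quadratic bisimulation function certifies the margin

$$c_n(\ln\ln N)^{(n-2)/2}\,r .$$

**(b)** Suppose that there are $\Sigma_0,a_0>0$ with $\Sigma_q\Sigma_q^T\succeq\Sigma_0^2I$ for all $q$ and $\max_{a\in\mathcal A}|a^Tx|\ge a_0|x|$ for all $x$. Then some causal quadratic bisimulation function certifies the margin

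$$c_n\Big(\frac{\gamma}{a_0\Sigma_0}\Big)^{n-2}r .$$

*Proof.* See Appendix. ∎

By Proposition 1, it then suffices to find an input whose nominal robustness exceeds the certified margin for every schedule. This applies to arbitrarily nested formulas.

The bound in (b) involves neither $T$ nor $\mathcal S$, so it extends to arbitrary switching on an infinite horizon.

**Corollary 1.** Let $n\ge2$, let $\Sigma_q\Sigma_q^T\succ0$ for all $q$, and let $\mathcal A$ span $\mathbb R^n$. Let $\mathcal S_\infty$ be any set of right-continuous schedules on $[0,\infty)$ with locally finitely many switches. The following are equivalent.

1. There is a constant $K$ such that $K\sqrt{\nu/\epsilon}$ is a valid margin for all $(\nu,\epsilon)$, all horizons and all finite subfamilies of $\mathcal S_\infty$.
2. There are constants $c,c'>0$ and right-continuous matrices $M_\sigma(t)$ that satisfy (C1), (C2) and $cI\preceq M_\sigma(t)\preceq c'I$ for all $\sigma\in\mathcal S_\infty$ and $t\ge0$.

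*Proof.* If statement 2 holds, rescale $M$ to satisfy (C3) and apply Proposition 2.

If statement 1 holds, Theorem 1(b) with $\gamma=\sqrt2K$ gives the same gain for every finite subfamily and horizon. Conditions (C3) and (C4) then confine $M_\sigma(t)$ to a fixed compact set $\{cI\preceq M\preceq c'I\}$. Each instance of (C1) or (C2) is a closed condition on two values of $M$. By Tychonoff's theorem, all instances can be satisfied together. Finally, replace $M$ by its right limit. This preserves (C1), because two schedules that agree on $[0,t]$ also agree slightly beyond $t$. ∎

## VI. Case Study on a Three-State System

In this section, we show that the iterated logarithm cannot be removed. The system has three states, scalar noise and $\mathcal A=\{(0,0,1)^T\}$. We take zero input and zero initial state, so $e=x$. There are seven modes, and each changes only one coordinate.

| Mode | $0$ | $1^\pm$ | $2$ | $3^\pm$ | $4$ |
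|---|---|---|---|---|---|
| Dynamics | $dx_1=dw$ | $\dot x_2=\pm x_1$ | $\dot x_1=-x_1$ | $\dot x_3=\pm x_2$ | $\dot x_2=-x_2$ |

Fix an integer $l\ge1$ and put $R=4^{2^l}$. Choose a bijection $s\mapsto\delta_s$ from $\{\pm1\}^l$ to $\{2^{-1},2^{-2},\dots,2^{-2^l}\}$. A *round* with label $(s,\pm)$ has two parts.

- For $j=1,\dots,l$, use mode $0$ for time $1$, mode $1^{s_j}$ for time $1$, and mode $2$ for time $R$.
- Then use mode $3^\pm$ for time $\delta_s$, and mode $4$ for time $R+1-\delta_s$.

All rounds have the same length. Let $T$ be $R$ times that length. A schedule in $\mathcal S_l$ plays rounds with arbitrary labels until the sum of their $\delta_s^2$ is at least $1$, and then stays in mode $4$. At most $R$ rounds are played, and the final sum is at most $2$.

**Theorem 2.** There is an absolute constant $c\ge1$ such that, for every $l$, the following hold for the family $\mathcal S_l$.

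1. The margin $c/\epsilon$ is valid for $(1,\epsilon)$.
2. Every causal quadratic bisimulation function has gain at least $\sqrt l$.

*Proof.* **Valid margin.** Let $g_i\in\mathbb R^l$ collect the increments of $w$ over the $l$ time slots reserved for mode $0$ in round $i$. These slots are deterministic, so the entries $g_{ij}$ are martingale differences and $\sum_i\mathbb E|g_i|^2\le1$. The sum $G=\sum_{i,j}|g_{ij}|$ satisfies $\mathbb EG\le\sqrt{lR}$.

Outside mode $0$ we have $|x_1|\le G$, and always $|x_2|\le lRG$. Modes $2$ and $4$ multiply these bounds by at most $e^{-R}$. Suppose round $i$ has sign vector $s(i)$. When it enters mode $3^\pm$, we have $|x_2-s(i)^Tg_i|\le2lRe^{-R}G$. Summing over the rounds played,

$$
\sup_t|x_3(t)|\le\sum_i\delta_{s(i)}|s(i)^Tg_i|+2lR^2e^{-R}G. \tag{4}
$$

The last term has expectation at most $1$.

Define $\Psi(z)=z^3$ for $0\le z\le1$ and $\Psi(z)=3z-2$ for $z\ge1$. This function is convex and increasing, with $\Psi(0)=0$ and $\Psi(2z)\le8\Psi(z)$. For such a function, the Burkholder–Davis–Gundy inequality [15] gives a constant $c_0$ with

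$$\mathbb E\,\Psi\Big(\Big|\sum_jd_j\Big|\Big)\le c_0\,\mathbb E\,\Psi\Big(\Big(\sum_jd_j^2\Big)^{1/2}\Big)$$

for all martingale difference sequences $(d_j)$.

Since $z\le1+\Psi(z)$, the sum in (4) is at most

$$2+\sum_{i=1}^R\sum_{s\in\{\pm1\}^l}\delta_s^2\,\Psi(|s^Tg_i|/\delta_s).$$

Apply the inequality for each fixed $i$ and $s$. The $\delta_s$ are distinct powers of two, so for every $z>0$,

$$
\sum_s\delta_s^2\Psi(z/\delta_s)\le\sum_{\delta_s\ge z}\frac{z^3}{\delta_s}+\sum_{\delta_s<z}3z\delta_s\le8z^2 .
$$

It follows that $\mathbb E\sup_t|x_3|\le3+8c_0$. Markov's inequality proves statement 1.

**Gain.** Let $Q=M^{-1}$, evaluated at switching times by its left limit. By (C1), this value does not depend on the mode about to be chosen. We use (C2) to propagate it.

At the end of mode $0$, (2) gives $Q_{11}\ge1$. Mode $1^\pm$ replaces $Q_{22}$ by at least $Q_{22}\pm2Q_{12}+Q_{11}$. Modes $0$ and $2$ do not decrease $Q_{22}$. Let $Q_{22}(s)$ be the value just before mode $3^\pm$. Averaging over one sign at a time gives, for any history of earlier rounds,

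$$
2^{-l}\sum_sQ_{22}(s)\ge l. \tag{5}
$$

Similarly, mode $3^\pm$ increases $Q_{33}$ by at least $\delta_s^2Q_{22}(s)$ on average over its sign. No other mode decreases $Q_{33}$.

Now draw the labels independently, with a fair final sign and with the probability of $s$ proportional to $\delta_s^{-2}$. By (5), the conditional expected increase of $Q_{33}$ in a round is at least $l\,\mathbb E\delta_s^2$. Whether a round is played depends only on earlier labels. Therefore

$$\alpha^2\ge\mathbb EQ_{33}(T)\ge l\,\mathbb E\sum_i\delta_{s(i)}^2\ge l .\qquad∎$$

For the margin $c/\epsilon$ we have $N=16+2T$, so $\ln\ln N=\Theta(l)$. Every certified margin exceeds this valid margin by a factor $\Omega(\sqrt{\epsilon\ln\ln N})$. Thus Theorem 1(a) has the optimal order for $n=3$ and fixed $\epsilon$.

**Remark 1.** Bounded impulse responses cannot replace the hypothesis of Theorem 1. Keep only $x_1$ and $x_2$, observe $x_2$, and play the first part of one round with mode $2$ lasting time $1$. All impulse responses are at most $2$ and $T=3l$. Nevertheless, (5) forces $\alpha\ge\sqrt{T/3}$.

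## VII. Conclusions

For switched linear systems of fixed dimension with martingale disturbances, causal quadratic bisimulation functions recover every valid MTL margin up to a power of an iterated logarithm. The loss is bounded with two states and has worst-case order $\sqrt{\ln\ln N}$ with three. We do not know whether $\sqrt{\ln\ln N}$ suffices for $n\ge4$, or whether the dependence on $n$ can be made polynomial.

## Appendix

**Proof of Theorem 1.** Parts A–D prove a geometric statement on trees. Parts E and F apply it to the switched system. The input plays no role here, and $u,v$ denote nodes.

### A. Nests and covers

Let $\mathcal T$ be a finite rooted tree. Write $u\le v$ if $u$ lies on the path from the root to $v$. Let $Y$ be a $k$-dimensional real vector space. Each node $v$ carries a seminorm $|\cdot|_v$ on $Y$ whose square is a quadratic form.

A *nest* is a family $K=(K_v)$ of compact convex sets, possibly empty, with $K_v\subset K_u$ whenever $u\le v$. Its *range* is the largest value of $|y-y'|_v$ over all nodes $v$ and all $y,y'\in K_{\rm root}$.

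A nest has *size at most $\rho$* if there are lower semicontinuous functions $V_v:K_v\to[0,\rho^2]$ such that $V_u\le V_v$ on $K_v$ for $u\le v$, and

$$
V_v(y)+V_v(y')-2V_v\Big(\frac{y+y'}2\Big)\ge\frac12|y-y'|_v^2 . \tag{6}
$$

We call $V$ a *potential*. Condition (6) says that $V_v-|\cdot|_v^2$ is convex. It implies $|y-y'|_v\le2\rho$ on $K_v$.

Size bounds pass to smaller nests, translates, subtrees and subspaces. Scaling a nest by $c$ scales the bound by $|c|$.

Throughout, $\kappa\in[1,\infty]$ is fixed. If $\kappa<\infty$, we assume that

$$
\text{some nest of size at most }\kappa\text{ contains }\{y:|y|_v\le1\}\text{ at every node }v. \tag{7}
$$

This assumption also passes to subtrees and subspaces. Put

$$\chi(p)=\min\big\{\kappa,\sqrt{2+4\ln(p+1)}\big\}.$$

The *difference hull* of nests $K^1,\dots,K^p$ is the nest

$$\Gamma_v=\operatorname{conv}\Big(\{0\}\cup\bigcup_i(K^i_v-K^i_v)\Big).$$

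**Lemma 1.** (a) The Minkowski sum of nests of sizes at most $\rho,\rho'>0$ has size at most $\rho+\rho'$.

(b) The difference hull of $p$ nests of size at most $1$ has size at most $2\chi(p)$, and $|y|_v\le2$ on $\Gamma_v$.

*Proof.* (a) Put $\theta=\rho/(\rho+\rho')$. Define the potential at $y$ by minimizing $V_v(y_1)/\theta+V'_v(y_2)/(1-\theta)$ over decompositions $y=y_1+y_2$. Its values lie in $[0,(\rho+\rho')^2]$. It is lower semicontinuous by compactness. It increases along the tree because the set of decompositions shrinks. Condition (6) follows from

$$|h_1+h_2|_v^2\le|h_1|_v^2/\theta+|h_2|_v^2/(1-\theta).$$

(b) The bound $|y|_v\le2$ follows from (6). Together with (7), it gives the size bound $2\kappa$.

For the other bound, consider the $p+1$ nests $\{0\}$ and $(K^i-K^i)/2$. By (a), they have potentials $V^i$ with values in $[0,1]$, and $|y|_v\le1$ on them. On their convex hull $\Gamma_v/2$, define

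$$
V_v(y)=\min\Big\{2\sum_i\lambda_iV_v^i(y_i)+4\sum_i\lambda_i\ln\lambda_i+4\ln(p+1)\Big\}.
$$

The minimum is over convex combinations $y=\sum\lambda_iy_i$, with one point from each nonempty set. As in (a), this function is lower semicontinuous and increases along the tree. Its values lie in $[0,2+4\ln(p+1)]$.

Take minimizers $(\lambda_i,y_i)$ for $y$ and $(\lambda'_i,y'_i)$ for $y'$. Represent the midpoint with weights $(\lambda_i+\lambda_i')/2$ and points $(\lambda_iy_i+\lambda_i'y_i')/(\lambda_i+\lambda_i')$. Put $\omega_i=\min(\lambda_i,\lambda_i')$, so that $2\lambda_i\lambda_i'/(\lambda_i+\lambda_i')\ge\omega_i$. By the convexity of $V^i_v-|\cdot|_v^2$ and Pinsker's inequality, the left side of (6) is at least

$$\sum_i\omega_i|y_i-y_i'|_v^2+\|\lambda-\lambda'\|_1^2 .$$

On the other hand,

$$|y-y'|_v\le\sum_i\omega_i|y_i-y_i'|_v+\|\lambda-\lambda'\|_1 .$$

Since $\sum\omega_i\le1$, Cauchy–Schwarz gives (6). ∎

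A *cover* is a family $H=(H_v)$ of quadratic forms with $H_v\ge|\cdot|_v^2$ and $H_u\le H_v$ for $u\le v$. Let $\Delta H_v$ be its increment from the parent of $v$, with $\Delta H_{\rm root}=H_{\rm root}$. The cover *tracks* a nest $K$ at *cost* $C$ if there are centers $c_u\in Y$ such that

$$
\sum_{u\le v}\Delta H_u(y-c_u)\le C^2\qquad\text{for all }v\text{ and all }y\in K_v. \tag{8}
$$

We repeatedly use the triangle inequality for the seminorm $(y_u)\mapsto(\sum_{u\le v}\Delta H_u(y_u))^{1/2}$. For example, it gives

$$
H_v(y-y')\le4C^2\qquad(y,y'\in K_v). \tag{9}
$$

A cover defined on a subtree is extended by zero increments elsewhere. Since nests decrease, (8) and (9) remain true at all descendants of its root.

We call $(k,p,\beta)$ *solvable at cost $C$* if, for every tree and all seminorms as above in dimension $k$, any $p$ nests of size at most $1$ and range at most $\beta$ are tracked at cost $C$ by a single cover. Each nest may have its own centers. Dimension zero is solvable at cost zero.

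### B. Removing one dimension

For a symmetric convex body $D$, let $\|\cdot\|_D$ be the norm with unit ball $D$. Auerbach's lemma provides linear functionals $\pi_1,\dots,\pi_k$ with

$$
\max_l|\pi_l(y)|\le\|y\|_D\le\sum_l|\pi_l(y)|. \tag{10}
$$

The next lemma treats a stretch of the tree in which the nests have not yet shrunk in every direction.

**Lemma 2.** Suppose $(k-1,p+1,2\beta)$ is solvable at cost $C$. Let $D$ be a symmetric convex body with $|y|_v\le\beta$ for all $y\in D$ and all $v$. Let $L^1,\dots,L^p$ be nests in $D$ of size at most $1$. Assume that their difference hull satisfies $\Gamma_v\not\subset D/32$ at every node. Then one cover tracks them at cost

$$206\,k^{3/2}\big(1+\chi(p)C\big).$$

*Proof.* Put $G=32k\Gamma$. Let $\mathcal T_l$ be the set of nodes at which $G_v$ contains a point with $\pi_l=1$. Each $\mathcal T_l$ is closed under taking ancestors. By (10), these sets cover $\mathcal T$.

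Fix a nonempty $\mathcal T_l$. Write $\pi=\pi_l$ and choose $z_0$ with $\pi(z_0)=1$. On $\mathcal T_l$, consider the $p+1$ nests

$$(G-z_0)\cap\ker\pi,\qquad (L^i+G)\cap\ker\pi .$$

By Lemma 1, they have size at most $\rho=1+64k\chi(p)$. They lie in translates of $\rho D$. After division by $\rho$, they have size at most $1$ and range at most $2\beta$. Hence a cover $H'$ on $\ker\pi$ tracks the undivided nests at cost $\rho C$. Denote their centers by $g_u$ and $c_u^i$, respectively.

Define $\Pi_uy=y-\pi(y)(z_0+g_u)\in\ker\pi$ and

$$
H^l_v(y)=2\sum_{u\le v}\Delta H'_u(\Pi_uy)+2(\rho C+64k)^2\pi(y)^2 .
$$

These forms increase along $\mathcal T_l$. Given $v\in\mathcal T_l$, choose $d\in G_v$ with $\pi(d)=1$, and put $y^\perp=y-\pi(y)d$. Then

$$
\Pi_uy=y^\perp+\pi(y)(d-z_0-g_u),\qquad \sum_{u\le v}\Delta H'_u(d-z_0-g_u)\le\rho^2C^2. \tag{11}
$$

Lemma 1 gives $|d|_v\le64k$. Therefore

$$
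\begin{aligned}
|y|_v&\le H'_v(y^\perp)^{1/2}+64k|\pi(y)|\\
&\le\Big(\sum_{u\le v}\Delta H'_u(\Pi_uy)\Big)^{1/2}+(\rho C+64k)|\pi(y)|\le H^l_v(y)^{1/2}.
\end{aligned}
$$

Thus $H^l$ is a cover on $\mathcal T_l$.

If $y\in L_v^i$, then $|\pi(y)|\le1$ and $y^\perp\in(L_v^i+G_v)\cap\ker\pi$. The centers $c_u^i$ lie in $\ker\pi$, so (11) yields

$$
\sum_{u\le v}\Delta H_u^l(y-c_u^i)\le2(2\rho C)^2+2(\rho C+64k)^2\le10(\rho C+64k)^2 .
$$

Finally, $H=\sum_lH^l$ is a cover on $\mathcal T$. For each nest, we combine its centers for the different $l$ as follows. The nonnegative quadratic polynomial $\sum_l\Delta H^l_u(y-c_u^{i,l})$ has a minimizer $c$, and it is at least $\Delta H_u(y-c)$. Using these minimizers as centers, $H$ tracks every $L^i$ at cost $\sqrt{10k}(\rho C+64k)$. This is at most the stated bound. ∎

### C. Joining the phases

We now divide the tree into phases to which Lemma 2 applies. Paying a fixed cost in every phase would lose the square root of their number. We instead charge each phase to the increase in the minimum of the potential. That increase is not known in advance, so we prepare for all its dyadic scales at once.

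**Lemma 3.** Let $\beta\ge1$, $R=\lceil\log_2\beta\rceil+2$ and $P=\lceil\log_4R\rceil+1$. If $(k-1,pP+1,4\beta)$ is solvable at cost $C$, then $(k,p,\beta)$ is solvable at cost $200C_1$, where

$$C_1=206\,k^{3/2}\big(1+\chi(pP)C\big).$$

*Proof.* Let $K^1,\dots,K^p$ have potentials $V^i$ with values in $[0,1]$ and range at most $\beta$. The *scales* are $1,\frac12,\dots,\delta_0=2^{1-P}$. Note that $R\delta_0^2\le1$.

**Step 1: Construction.** Phase $1$ starts at the root. Choose a symmetric convex body $D_1$ that contains every $K^i_{\rm root}-K^i_{\rm root}$ and satisfies $|y|_v\le2\beta$ on $D_1$ for all $v$.

Suppose a phase with index $j$ starts at a node $s$, with a body $D_j$ containing every $K^i_s-K^i_s$. For each nonempty $K_s^i$, let $m^i$ minimize $V_s^i$ and let $\mu^i$ be the minimum. For $v\ge s$ and each scale $\delta$, define

$$
S_v^{i,\delta}=\{y\in K_v^i:\ \|y-m^i\|_{D_j}\le\delta,\ V_v^i(y)\le\mu^i+\delta^2\},
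$$

$$
L_v^{i,\delta}=(S_v^{i,\delta}-m^i)/\delta .
$$

The sets $S_v^{i,\delta}$ increase with $\delta$, and $S_v^{i,1}=K_v^i$. Each $L^{i,\delta}$ is a nest in $D_j$ of size at most $1$, with potential

$$h\mapsto\delta^{-2}\big(V^i_v(m^i+\delta h)-\mu^i\big).$$

Let $\Gamma$ be the difference hull of these at most $pP$ nests.

If $j<R$, the phase consists of the nodes $v\ge s$ with $\Gamma_v\not\subset D_j/32$. Lemma 2 gives a cover $H^j$ on this subtree that tracks every $L^{i,\delta}$ at cost $C_1$. If the phase is empty, put $H^j=0$.

Every minimal node $s'\ge s$ outside the phase starts a phase with index $j+1$ and body

$$D_{j+1}=8\Gamma_{s'}+\eta D_j .$$

By (9), we can choose $0<\eta\le1/4$ so small that

$$
D_{j+1}\subset\tfrac12D_j,\qquad H^j_{s'}(y)^{1/2}\le17C_1\|y\|_{D_{j+1}} . \tag{12}
$$

Also $K^i_{s'}-K^i_{s'}\subset\Gamma_{s'}\subset D_{j+1}$, so the construction can continue.

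If $j=R$, the phase consists of all $v\ge s$. Now $|y|_v\le1$ on $D_R$. With the functionals (10) for $D_R$, the constant form $H^R=k\sum_l\pi_l^2$ is a cover. It tracks every nest in $D_R$ at cost $k\le C_1$.

Let $H$ be the sum of the covers of all phases, each extended by zero increments. Every node belongs to exactly one phase, so $H$ is a cover on $\mathcal T$.

**Step 2: Centers within a phase.** Fix $i$ and omit it from the notation. At a node $u$ of phase $j$ with $K_u\ne\emptyset$, let $\delta(u)$ be the smallest scale with $S_u^{\delta}\neq\emptyset$. Put

$$c_u=m+\delta(u)c_u^{\delta(u)},$$

where $c_u^\delta$ are the centers for $L^\delta$. We claim that

$$
\Big(\sum_{s\le u\le v}\Delta H^j_u(z-c_u)\Big)^{1/2}\le8C_1\delta\qquad\text{for }z\in S_v^\delta . \tag{13}
$$

Along the part of the path that lies in this phase, $\delta(u)$ takes successive values $\delta_1<\dots<\delta_b\le\delta$. Let $v_l$ be the last node with value $\delta_l$, and choose $z_l\in S_{v_l}^{\delta_l}$. Put $z_{b+1}=z$ and $\delta_{b+1}=\delta$. At a node with value $\delta_l$, write

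$$z-c_u=(z_l-c_u)+\sum_{l'=l}^b(z_{l'+1}-z_{l'}).$$

By (8), the first terms together have seminorm at most $C_1\sum_{l\le b}\delta_l\le2C_1\delta$.

Both $z_l$ and $z_{l+1}$ belong to $S_{v_l}^{\delta_{l+1}}$. By (9), the remaining terms have seminorm at most

$$\sum_{l\le b}H^j_{v_l}(z_{l+1}-z_l)^{1/2}\le2C_1\sum_{l\le b}\delta_{l+1}\le6C_1\delta .$$

This proves (13).

**Step 3: Movement of the minimizers.** Fix $v$ and $y\in K_v$. Let the phases leading to $v$ start at $s_1\le\dots\le s_J$, where $J\le R$. Denote their minimizers and minima by $m_j$ and $\mu_j$. Put $s_{J+1}=v$, $m_{J+1}=y$ and $\mu_{J+1}=1$. For $j\le J$, define

$$a_j=\sqrt{\mu_{j+1}-\mu_j},\qquad d_j=\|m_{j+1}-m_j\|_{D_j}.$$

Then $\|a\|_2\le1$ and $d_1\le1$. For $x\ge0$, let $[x]$ be the smallest scale that is at least $\min(x,1)$. It satisfies $[x]\le2x+\delta_0$.

Let $j<J$. Since the potential increases along the tree,

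$$V_{s_{j+1}}(m_{j+2})\le\mu_j+a_j^2+a_{j+1}^2 .$$

Also $\|m_{j+2}-m_j\|_{D_j}\le d_j+d_{j+1}$. Hence $m_{j+1}$ and $m_{j+2}$ both lie in the set $S_{s_{j+1}}^\delta$ of phase $j$, for $\delta=[a_j+a_{j+1}+d_j+d_{j+1}]$. Their difference lies in $\delta\Gamma_{s_{j+1}}\subset(\delta/8)D_{j+1}$. Thus

$$d_{j+1}\le\tfrac14(a_j+a_{j+1}+d_j+d_{j+1})+\tfrac18\delta_0 .$$

Taking Euclidean norms over $j$ gives $\|d\|_2\le1+\frac12+\frac12\|d\|_2+\frac18$. Therefore $\|d\|_2\le13/4$.

**Step 4: Total cost.** Apply (13) to $z=m_{j+1}$, which lies in $S_{s_{j+1}}^{[a_j+d_j]}$. Apply (12) to $y-m_{j+1}$. The square root of the contribution of phase $j$ to (8) is then at most

$$8C_1(2a_j+2d_j+\delta_0)+17C_1\sum_{l=1}^{J-j}2^{1-l}d_{j+l}.$$

The Euclidean norm of this sequence is at most

$$8C_1\big(2+\tfrac{13}2+1\big)+34C_1\cdot\tfrac{13}4<200C_1 .\qquad∎$$

### D. Symmetric nests

**Lemma 4.** Let $n\ge2$ and $N\ge16$. Let $K$ be a nest of symmetric convex bodies in dimension $n$, with size at most $1$ and range at most $e^N$. Then there is a cover with $H_v\le\Theta^2$ on $K_v$ for all $v$, where

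$$1\le\Theta\le n^{O(n)}\min\{\kappa,\sqrt{\ln\ln N}\}^{n-2}.$$

*Proof.* Apply Lemma 3 repeatedly, from $(n-1,2,2e^N)$ down to dimension zero. Throughout, $\beta\le4^ne^N$. Each step multiplies the number of nests by $O(\ln(N+n))$. Thus every value of $\chi$ that occurs is at most $O(n)\min\{\kappa,\sqrt{\ln\ln N}\}$.

In dimension one, $\chi$ multiplies the cost zero. Only $n-2$ such factors remain. Hence $(n-1,2,2e^N)$ is solvable at a cost $C$ of the stated form.

Divide the tree into phases as follows. A phase that starts at $s$ contains the nodes $v\ge s$ with $K_v\not\subset K_s/64$. Every minimal descendant outside it starts a new phase.

On each phase, apply Lemma 2 with $p=1$ and $D=K_s$. It gives a cover of cost $C_2=206n^{3/2}(1+3C)$. By symmetry and (9), this cover is at most $C_2^2$ on $K_v$ for every $v\ge s$.

Add these covers. The bodies shrink by a factor $64$ from one phase to the next. On $K_v$, the sum is therefore at most

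$$C_2^2\,(1+1+64^{-2}+64^{-4}+\cdots)\le3C_2^2 .\qquad∎$$

### E. From a probability bound to a potential

Let $Y=\mathbb R^n$ and $|y|_v=|\hat\Sigma_v^Ty|$ for given matrices $\hat\Sigma_v$. Let $K$ be a nest of nonempty symmetric sets, and put $h_v(x)=\max_{y\in K_v}y^Tx$.

Consider the following game. A player at position $(v,x)$ has three options:

- stop;
- move to a child of $v$;
- choose a vector $g$, pay $|g|^2$, and replace $x$ by $x\pm\hat\Sigma_vg$ according to a fair coin.

Every strategy makes a bounded number of moves.

**Lemma 5.** Let $\gamma>0$. Suppose that, for every $\lambda>0$, each strategy from $({\rm root},0)$ with expected payment at most $\lambda^2$ ends with $h_v(x)>\gamma\lambda$ with probability at most $1/2$. Then $K$ has size at most $5\gamma$.

*Proof.* Moving to $v$ and tossing once shows that $h_v(\hat\Sigma_vg)\le\gamma|g|$.

Let the payoff be the final value of $h$ minus one quarter of the total payment. Let $U_v(x)$ be the supremum of the expected payoff from $(v,x)$. It is finite, because the second moment of the displacement is at most a constant times the expected payment.

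Put $U_0=U_{\rm root}(0)\ge0$. The rules and the subadditivity of $h$ give $U_v\le U_u$ for $u\le v$, and

$$
h_v\le U_v\le h_v+U_0,\qquad U_v(x+\hat\Sigma_vg)+U_v(x-\hat\Sigma_vg)\le2U_v(x)+\tfrac12|g|^2. \tag{14}
$$

We show that $U_0\le24\gamma^2$. Take a strategy from $({\rm root},0)$, and interrupt it when $h$ first exceeds $10\gamma^2$. Let $\theta$ be the probability of interruption. Let $Z$ be the payment up to the interruption, or up to the end if there is none.

Interruption can occur only after a toss. At that moment,

$$h\le10\gamma^2+\gamma\sqrt Z\le12\gamma^2+Z/8 .$$

By (14), the expected payoff of the original strategy is at most

$$12\gamma^2+\theta U_0-\mathbb EZ/8 .$$

If $\mathbb EZ\le100\gamma^2$, the hypothesis gives $\theta\le1/2$. Otherwise the displayed quantity is at most $U_0-\gamma^2/2$. Consequently,

$$U_0\le\max\{12\gamma^2+U_0/2,\ U_0-\gamma^2/2\},$$

which proves $U_0\le24\gamma^2$.

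Define

$$V_v(y)=U_0+\sup_x\{y^Tx-U_v(x)\}.$$

This function is lower semicontinuous and increases along the tree. On $K_v$ it takes values in $[0,U_0]$. Test the suprema for $y$ and $y'$ at $x+\hat\Sigma_vg$ and $x-\hat\Sigma_vg$, with $g=\hat\Sigma_v^T(y-y')$. Using (14) and taking the supremum over $x$ gives (6). ∎

### F. Completion of the proof

Choose a grid $0=t_0<\dots<t_J=T$ that contains all switching times of all schedules in $\mathcal S$. Its mesh will be fixed below. The pairs $v=(j,\sigma|_{[0,t_{j+1})})$, for $0\le j<J$, form one tree for each initial mode. We treat these trees separately.

Let $t_v$ be the midpoint of the interval of $v$. Put $\Phi_v=\Phi_\sigma(t_v)$, $\hat\Sigma_v=\hat\Sigma_\sigma(t_v)$ and

$$K_v=\operatorname{conv}\{\pm\Phi_{v'}^Ta:\ v'\ge v,\ a\in\mathcal A\}.$$

**Size of $K$.** A strategy in the game defines an environment. Its moves determine the schedule, and its tosses at $v$ are added into one jump of $w$ at time $t_v$. This $w$ is a martingale whose second moment equals the expected payment. By (1), the position in the game is $\hat e$.

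Suppose that some strategy violates the hypothesis of Lemma 5 for some $\lambda$. After it stops, continue without noise to a descendant at which $h_v$ is attained. Multiply all jumps by $\lambda^{-1}\sqrt{\nu/(2\epsilon)}$. Use this strategy with probability $2\epsilon$, and use zero noise otherwise.

The resulting environment has energy $\nu$. With probability greater than $\epsilon$, some $|a^Te(t)|$ exceeds $\gamma\sqrt{\nu/(2\epsilon)}=r$. This contradicts the validity of $r$. Hence $K$ has size at most $5\gamma$.

For part (a), take $\kappa=\infty$. In part (b), the set $\operatorname{conv}(\pm\mathcal A)$ contains the ball of radius $a_0$. Also, $|y|_v\le1$ implies $|\Phi_v^{-T}y|\le1/\Sigma_0$. Thus

$$\{y:|y|_v\le1\}\subset K_v/(a_0\Sigma_0),$$

and (7) holds with $\kappa=5\gamma/(a_0\Sigma_0)$. The single-toss bound in Lemma 5 shows that $\kappa\ge1$.

**Applying Lemma 4.** Put $\beta_0=\bar\Sigma e^{\Lambda T}$, so that $|y|_v\le\beta_0|y|$. Let $O$ be the ball of radius $\gamma/\beta_0$. As a constant nest it has size at most $\gamma$, with potential $\beta_0^2|y|^2$.

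By Lemma 1, the nest $K'=(K+O)/(6\gamma)$ has size at most $1$. It consists of symmetric convex bodies, and its range is at most

$$\tfrac13\big(1+\bar a\bar\Sigma e^{2\Lambda T}/\gamma\big)\le e^N .$$

Lemma 4 gives a cover with $H_v\le\Theta^2$ on $K_v'$. As matrices, $H_v\succeq\hat\Sigma_v\hat\Sigma_v^T$.

**Return to continuous time.** The sets $K'_v$ are bounded independently of the grid. We can therefore fix $\zeta>0$, independent of the grid, with $\zeta|y|^2\le1$ on all of them. Take the mesh so small that, on the interval of each node $v$,

$$\|\hat\Sigma_\sigma(t)-\hat\Sigma_v\|^2\le\zeta/2,\qquad \Phi_\sigma(t)^Ta-\Phi_v^Ta\in O\quad(a\in\mathcal A).$$

On that half-open interval, and also at $T$ for the last interval, define

$$M_\sigma(t)^{-1}=\Phi_\sigma(t)\,(2H_v+\zeta I)\,\Phi_\sigma(t)^T .$$

The node $v$ is determined by $\sigma|_{[0,t]}$, which gives (C1). The monotonicity of $H$ gives (C2). The inequality

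$$\hat\Sigma_\sigma(t)\hat\Sigma_\sigma(t)^T\preceq2\hat\Sigma_v\hat\Sigma_v^T+\zeta I\preceq2H_v+\zeta I$$

gives (C3). Finally, $\Phi_\sigma(t)^Ta\in6\gamma K'_v$, so

$$a^TM_\sigma(t)^{-1}a\le36\gamma^2(2\Theta^2+1)\le(11\gamma\Theta)^2 .$$

Thus (C4) holds with $\alpha=11\gamma\Theta$. The certified margin is $11\sqrt2\,\Theta r$. The bound on $\Theta$ in Lemma 4 proves both parts of Theorem 1. ∎

## References

[1] Z. Xu and Y. Zhang, "Provably correct controller synthesis of switched stochastic systems with metric temporal logic specifications: A case study on power systems," arXiv:2103.14264, 2021.

[2] W. P. Dayawansa and C. F. Martin, "A converse Lyapunov theorem for a class of dynamical systems which undergo switching," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[3] A. A. Julius and G. J. Pappas, "Approximations of stochastic hybrid systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

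[4] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.

[5] G. E. Fainekos and G. J. Pappas, "Robustness of temporal logic specifications for continuous-time signals," *Theor. Comput. Sci.*, vol. 410, 2009.

[6] L. Ma, Z. Liu, G. Chou, and Y. Chen, "Feedback motion planning for stochastic nonlinear systems with signal temporal logic specifications," arXiv:2605.02361, 2026.

[7] A. Bahari Kordabad, R. Majumdar, M. H. Mamduhi, and S. Soudjani, "Complete certificates for temporal specifications on stochastic differential equations," arXiv:2611.41713, 2026.

[8] J.-W. Lee and G. E. Dullerud, "Uniform stabilization of discrete-time switched and Markovian jump linear systems," *Automatica*, vol. 42, 2006.

[9] M. Abate, C. Klett, S. Coogan, and E. Feron, "Performance analysis and non-quadratic Lyapunov functions for linear time-varying systems," arXiv:2009.00727, 2020.

[10] "Sharp similarity bounds for transient peaks of matrix powers and exponentials," arXiv:2612.44172.

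[11] Y. Makarychev, N. S. Manoj, and M. Ovsiankin, "Streaming algorithms for ellipsoidal approximation of convex polytopes," in *Proc. Conf. Learning Theory*, 2022; arXiv:2206.07250.

[12] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, vol. 20, 1975.

[13] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," in *Advances in Neural Information Processing Systems*, 2011.

[14] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[15] D. L. Burkholder, B. J. Davis, and R. F. Gundy, "Integral inequalities for convex functions of operators on martingales," in *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 2, 1972.
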